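# The Effective Depth of Deep Log-Sum-Exp Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Deep Log-Sum-Exp network with $L$ layers of $K$ neurons is a smoothed maximum of $K^L$ affine functions, one for each path through the layers. We determine how many of these functions can be visible in the maximum. With one input the answer is $K+2(L-1)(K-1)$. With any fixed number $d\ge2$ of inputs it is, up to a factor polynomial in $KL$,
$$\Big(\frac{K\sqrt L}{\tau}\Big)^{\tau},\qquad \tau=\log_{\lambda}L,\qquad \lambda^{-\lfloor d/2\rfloor}+\lambda^{-\lceil d/2\rceil}=1 .$$
Growth in the depth is therefore neither polynomial nor exponential. The base $\lambda$ is $2$ for two inputs and the golden ratio for three. The same count gives, at every temperature, the width that a shallow network needs to stay at bounded distance from a deep one. We also prove that the zero-temperature networks with $W$ parameters have pseudo-dimension $O(W\log W\log L)$, and that this order is attained for every fixed $d\ge4$.

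## 1 Introduction

Conti and Morelli (2025) fit implied volatility curves with the Deep Log-Sum-Exp network (Deep-LSE), a convex model derived from Amos, Xu and Kolter (2017) and Calafiore, Gaubert and Possieri (2020). Depth is central to their proposal. Their approximation theory represents the zero-temperature network as a maximum over $K^L$ paths, but a path contributes only if it lies on top somewhere. The paths are strongly dependent, because each layer passes on a single number and is increasing in the number it receives. We ask how many of them can contribute.

Existing counts of affine pieces are of two kinds. (i) Networks that carry several numbers between layers can have exponentially many pieces (Montúfar, Pascanu, Cho and Bengio 2014), and the general upper bounds multiply one factor per layer (Serra, Tjandraatmadja and Ramalingam 2018). Convexity does not prevent this growth: two units per layer suffice in the hyper input convex networks of Hundrieser, Kong and Schmidt-Hieber (2026). (ii) A sum of $L$ maxima of $K$ affine functions has at most $\sum_{j\le d}\binom Lj(K-1)^j$ pieces, and this is attained (Montúfar, Ren and Zhang 2022). Balakin, Cox, Loho and Sturmfels (2025) give extremal face numbers for some convex networks with one more layer.

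The Deep-LSE lies between these cases. For $K=2$ it is a hyper input convex network with one unit per layer, and with recursion weights equal to one it reduces to the sums in (ii). To our knowledge, the whole range from polynomial to exponential growth was open for it.

The nearest analogue of our answer concerns parametric shortest paths. A graph on $n$ vertices can have $n^{\Theta(\log n)}$ of them (Gusfield 1980; Carstensen 1983; Mulmuley and Shah 2001). Upper bounds for several parameters are due to Gajjar and Radhakrishnan (2019) and Barth, Funke and Proissl (2022). Those results concern sums of edge weights, whereas a Deep-LSE neuron rescales everything before it. We borrow from that literature the ideas of halving a network and of joining a network to a reversed one.

Our contribution has two parts. First, we find the maximal number of pieces up to a polynomial factor, in every fixed dimension and uniformly in width and depth. The exponent of $K$ is $\log_\lambda L+O(1)$ rather than $L$, so we call $\log_\lambda L$ the *effective depth*.

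Second, we show that the same logarithm governs statistical capacity. General piecewise linear networks have pseudo-dimension $O(WL\log W)$, and the factor $L$ cannot be removed (Bartlett, Harvey, Liaw and Mehrabian 2019). For the zero-temperature Deep-LSE we replace $L$ by $\log L$ and prove a matching lower bound.

Section 2 fixes the notation, Section 3 states the results, and Section 4 concludes. The proofs are collected in the Appendix.

## 2 Deep-LSE Networks and their Affine Pieces

Let $x\in\mathbb R^d$. Neuron $k\le K_\ell$ of layer $\ell\le L$ consists of a recursion weight $\alpha^{(\ell)}_k>0$ and an affine function $g^{(\ell)}_k(x)=\langle a^{(\ell)}_k,x\rangle+b^{(\ell)}_k$. Given temperatures $T_\ell>0$, the Deep-LSE is $y=z_L$, where
$$z_0=0,\qquad z_\ell=T_\ell\log\sum_k\exp\Big(\frac{\alpha^{(\ell)}_kz_{\ell-1}+g^{(\ell)}_k(x)}{T_\ell}\Big).$$
An output bias can be absorbed in the last layer. The *deep max-affine surrogate* is $\bar y=\bar z_L$, where
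$$\bar z_0=0,\qquad \bar z_\ell=\Phi_\ell(x,\bar z_{\ell-1}),\qquad \Phi_\ell(x,z)=\max_k\big(\alpha^{(\ell)}_kz+g^{(\ell)}_k(x)\big).$$

A *path* $\pi$ chooses one neuron in each layer. Running the recursion with these neurons alone gives an affine function $f_\pi$. Conti and Morelli (2025, Theorems 3.4 and 3.6) prove that
$$\bar y=\max_\pi f_\pi,\qquad \bar y\le y\le\bar y+\Delta_L,\qquad \Delta_L=\sum_{j}T_j\log K_j\prod_{r>j}\max_k\alpha^{(r)}_k. \tag{2.1}$$

A path is *active* at $x$ if each of its neurons attains the maximum in its layer. Since the weights are positive, a deficit in one layer persists to the output. Hence
$$f_\pi(x)=\bar y(x)\iff \pi\text{ is active at }x. \tag{2.2}$$

A *piece* of $\bar y$ is an affine function that agrees with $\bar y$ on a nonempty open set. Let $\mathcal M_d(L,K)$ be the class of surrogates with at most $L$ layers of at most $K$ neurons. Let $N_d(L,K)$ be the largest number of pieces in this class. The restriction $\alpha<1$ used by Conti and Morelli does not change the class, because the intermediate values can be rescaled.

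Throughout, $K,L\ge2$. The letter $C$ denotes positive constants that depend only on $d$.

## 3 Effective Depth

### 3.1 One Input

For a volatility curve in moneyness alone, depth is worth less than a factor of two per neuron. The following elementary count parallels the linear bound of Hundrieser, Kong and Schmidt-Hieber (2026) for univariate input convex ReLU networks.

**Theorem 3.1 (One input).** *$N_1(L,K)=K+2(L-1)(K-1)$.*

**Example 3.2.** The applications in Conti and Morelli (2025) use two layers of three neurons. At most seven of the nine paths give distinct pieces.

### 3.2 Bounds for Several Inputs

By Theorem 3.1, a surrogate has fewer than $2KL$ pieces along any line. Nevertheless, a second input makes the total superpolynomial. For $d\ge2$, let $\lambda=\lambda_d\in(1,2]$ be the unique positive solution of
$$\lambda^{-\lfloor d/2\rfloor}+\lambda^{-\lceil d/2\rceil}=1, \tag{3.1}$$
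and put $\tau=\log L/\log\lambda\ge1$.

**Theorem 3.3 (Number of pieces).** *For every $d\ge2$ there is a constant $C$ such that, for all $K,L\ge2$,*
$$(KL)^{-C}\Big(\frac{K\sqrt L}{\tau}\Big)^{\tau}\ \le\ N_d(L,K)\ \le\ (KL)^{C}\Big(\frac{K\sqrt L}{\tau}\Big)^{\tau}.$$

**Example 3.4.** For fixed $K$ the theorem gives
$$\log N_d(L,K)=\frac{(\log L)^2}{2\log\lambda_d}-\frac{\log L\,\log\log L}{\log\lambda_d}+O(\log L).$$
In particular $N_d(L,K)=L^{(c_d+o(1))\log_2L}$, with the following constants.

| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $\lambda_d$ | $2$ | $(1+\sqrt5)/2$ | $\sqrt2$ | $1.3247\ldots$ (plastic number) | $2^{1/3}$ |
| $c_d$ | $0.5$ | $0.720\ldots$ | $1$ | $1.232\ldots$ | $1.5$ |

#### 3.2.1 Lower Bound

The architecture has no operation that adds two networks. The construction rests on the fact that it can still reproduce the sign of their sum.

**Lemma 3.5 (Reversal).** *Let $u,v$ be surrogates with $p$ and $q$ layers of at most $K$ neurons. There is a surrogate $u\oplus v$, with $p+q$ such layers, that has the sign of $u+v$ everywhere. Suppose $u+v$ vanishes at a point where $u$ and $v$ each have a single active path. Then $u\oplus v$ has a single active path there, and it is locally a positive constant multiple of $u+v$.*

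A *link* is a convex piecewise linear function on $\mathbb R$ with finitely many pieces, all of positive slope. A *regular zero* of surrogates $u_1,\dots,u_d$ is a common zero at which each has a single active path and the gradients are linearly independent. A regular zero is determined by its $d$ paths, so there are finitely many.

**Lemma 3.6 (Multiplication of zeros).** *Let $u_1,\dots,u_d$ have $X$ regular zeros, and let $n\ge1$. There are links $\varphi,\psi$, each computed by $n$ layers of at most $K$ neurons, such that*
$$\varphi(u_1)\oplus u_2,\quad \psi(u_1)\oplus u_2,\quad u_3,\ \dots,\ u_d$$
*have at least $nKX$ regular zeros.*

We apply the lemma repeatedly to the two oldest equations.

> **Algorithm 1** A surrogate with many pieces
>
> **Input:** $d\ge2$, $K\ge2$, and a number of steps $J\ge1$.
>
> 1. Place the coordinate functions $x_1,\dots,x_d$, as one-neuron surrogates, in a queue.
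> 2. For $t=1,\dots,J$, remove the first two entries $u,v$. Take $\varphi,\psi$ from Lemma 3.6 with $n=n_t=\lceil\lambda^t/J\rceil$, and append $\varphi(u)\oplus v$ and $\psi(u)\oplus v$.
> 3. Return the network obtained by concatenating the layers of the $d$ entries of the queue.

Equation (3.1) is the characteristic equation for the depths in this queue.

#### 3.2.2 Upper Bound

The upper bound runs the construction backwards. A vertex of the subdivision into pieces solves $d$ equations, each involving an interval of layers. We discard the longest equation and slide along the resulting edge until another equation splits in two. This is a polyhedral form of the Rolle argument of Khovanskii (1991).

The lengths of the intervals follow a *splitting game*. There are $d\ge2$ slots, which initially hold integers in $\{0,\dots,L\}$. A move takes a slot holding a largest entry $M\ge1$ and another slot, holding $s$. It replaces $s$ and $M$ by integers $p,q\ge0$, respectively, with $p+q=s$.

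**Lemma 3.7 (Splitting game).** *A play with $J$ moves satisfies $\lambda^J\le CL$. The number of such plays is at most*
$$(L+1)^d\,\frac{(CL)^J}{J!\,\lambda^{J^2/2}} .$$

### 3.3 Shallow Approximation

The count also applies to the smooth networks. A *shallow* network is a Deep-LSE with one layer. Let $\nu(y)$ be the least width of a shallow network $h$, of any temperature, with $\sup|y-h|<\infty$ on the whole input space.

**Theorem 3.8 (Cost of removing depth).** *Fix $d\ge1$ and any positive temperatures, and consider Deep-LSE networks with $L$ layers of at most $K$ neurons.*

*(i) Every such network on $\mathbb R^d$ is uniformly within $\Delta_L$ of a shallow network of width at most $N_d(L,K)$.*

*(ii) Over such networks on $\mathbb R^{d+1}$, we have $N_d(L,K)\le\max\nu(y)\le2N_d(L,K)$.*

Thus the worst-case width $\nu$ is of order $KL$ for two inputs. From three inputs on it is quasi-polynomial and not polynomial.

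### 3.4 Pseudo-Dimension

The pseudo-dimension of a class is the largest $m$ for which there are pairs $(x_i,h_i)_{i\le m}$ such that every subset of the indices equals $\{i:f(x_i)>h_i\}$ for some $f$ in the class. It involves no bound on the size of the parameters. Put $W=(d+2)KL$.

**Theorem 3.9 (Pseudo-dimension).** *For every $d\ge1$,*
$$\operatorname{Pdim}\mathcal M_d(L,K)\le C\,W\log W\log L .$$
*For $d\ge4$ and $L\ge8$,*
$$\operatorname{Pdim}\mathcal M_d(L,K)\ge C^{-1}\,W\log W\log L .$$

For bounded depth, the lower bound follows from the result of Csikós, Mustafa and Kupavskii (2019) on unions of half-spaces. The new feature of both bounds is the factor $\log L$.

## 4 Concluding Remarks

Of the $K^L$ paths of a Deep-LSE, linearly many can be visible with one input and quasi-polynomially many with any fixed larger number. The exponent of the width and the pseudo-dimension per parameter both show an effective depth of order $\log L$.

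These are worst-case statements, and they do not describe the networks that training selects. We have not determined how the constants depend on $d$, or whether the upper bound in Theorem 3.9 is attained for $d=2,3$. That upper bound is proved for the surrogate only.

## References

Amos, B., L. Xu and J. Z. Kolter (2017). Input convex neural networks. *ICML*.

Balakin, A., S. Cox, G. Loho and B. Sturmfels (2025). Maxout polytopes. arXiv:2509.21286.

Barth, F., S. Funke and C. Proissl (2022). An upper bound on the number of extreme shortest paths in arbitrary dimensions. *ESA*.

Bartlett, P. L., N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20.

de Bruijn, N. G. (1948). On Mahler's partition problem. *Indagationes Mathematicae* 10.

Calafiore, G. C., S. Gaubert and C. Possieri (2020). Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. *IEEE Trans. Neural Netw. Learn. Syst.* 31.

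Carstensen, P. J. (1983). *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan.

Conti, A. and G. Morelli (2025). Transfer Learning (Il)liquidity. arXiv:2512.11731.

Csikós, M., N. H. Mustafa and A. Kupavskii (2019). Tight lower bounds on the VC-dimension of geometric set systems. *JMLR* 20.

Davenport, H. and A. Schinzel (1965). A combinatorial problem connected with differential equations. *Amer. J. Math.* 87.

Gajjar, K. and J. Radhakrishnan (2019). Parametric shortest paths in planar graphs. *FOCS*; arXiv:1811.05115.

Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Gusfield, D. (1980). *Sensitivity analysis for combinatorial optimization*. PhD thesis, University of California, Berkeley.

Hundrieser, S., I. Kong and J. Schmidt-Hieber (2026). Hyper input convex neural networks for shape constrained learning and optimal transport. arXiv:2604.26942.

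International Mathematical Olympiad (2014). *Shortlisted problems*, Problem C2.

Khovanskii, A. G. (1991). *Fewnomials*. American Mathematical Society.

Montúfar, G., R. Pascanu, K. Cho and Y. Bengio (2014). On the number of linear regions of deep neural networks. *NeurIPS*.

Montúfar, G., Y. Ren and L. Zhang (2022). Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. *SIAM J. Appl. Algebra Geom.* 6.

Mulmuley, K. and P. Shah (2001). A lower bound for the shortest path problem. *J. Comput. Syst. Sci.* 63.

Serra, T., C. Tjandraatmadja and S. Ramalingam (2018). Bounding and counting linear regions of deep neural networks. *ICML*.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

---

# Appendix

Appendix A.1 treats one input. Appendices A.2 and A.3 prove the two halves of Theorem 3.3. Appendix A.4 transfers the count to positive temperatures, and Appendix A.5 treats the pseudo-dimension.

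## A Proofs

### A.1 One Input

**Proof of Theorem 3.1.** Fix $\ell\ge2$ and label each $x\in\mathbb R$ by the least maximizing neuron of layer $\ell$. The difference of two neurons is a multiple of the convex function $\bar z_{\ell-1}$ plus an affine function, so it is convex or concave. Hence the set where it is nonnegative is an interval or the complement of one.

The sequence of successive labels therefore has no subsequence $k,k',k,k'$ with $k\ne k'$. Such a sequence on $K$ symbols, without immediate repetitions, has length at most $2K-1$ (Davenport and Schinzel 1965). Every breakpoint of $\bar z_\ell$ is a change of label or a breakpoint of $\bar z_{\ell-1}$. So each layer after the first adds at most $2(K-1)$ pieces.

For equality, choose $\bar z_1$ with $K$ pieces and with limit $+\infty$ at both ends. Let each later layer be a link with $K-1$ breakpoints, all larger than the values of $\bar z_{\ell-1}$ at its own breakpoints. The old breakpoints survive, and each breakpoint of the link has two preimages. ∎

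### A.2 Lower Bound

**Proof of Lemma 3.5.** The *reverse* of a layer $\Phi(x,z)=\max_k(\alpha_kz+g_k(x))$ is the layer
$$\Phi^*(x,t)=\max_k\frac{t+g_k(x)}{\alpha_k}.$$
Let $u\oplus v$ consist of the layers of $u$, followed by the reverses $\Phi_q^*,\dots,\Phi_1^*$ of the layers of $v$.

Let $z_0=0,z_1,\dots,z_q=v(x)$ be the values computed by $v$. Put $t_q=u(x)$ and $t_{j-1}=\Phi_j^*(x,t_j)$, so that $t_0=(u\oplus v)(x)$. Every neuron of layer $j$ satisfies
$$\alpha_kz_{j-1}+g_k+t_j=\alpha_k\Big[z_{j-1}+\frac{t_j+g_k}{\alpha_k}\Big].$$
The maximum over $k$ of the left side is $z_j+t_j$, and that of the bracket is $z_{j-1}+t_{j-1}$. These two numbers thus have the same sign. When they vanish, they are attained by the same neurons. Since $z_q+t_q=u+v$ and $z_0+t_0=u\oplus v$, the first claim follows.

Under the last hypothesis the maximizing neurons are unique, and they remain so nearby. There $z_j+t_j=\alpha_k(z_{j-1}+t_{j-1})$ for a fixed $k$ in each layer, which proves the second claim. ∎

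**Proof of Lemma 3.6.**

*Factoring a link.* A link with at most $K-1$ breakpoints is a layer, with one neuron per piece. Suppose a link $\varphi$ has $r\ge K$ breakpoints. Let $\varphi_1$ agree with $\varphi$ up to the $K$-th breakpoint and continue without a change of slope. Then $\varphi_1$ has $K-1$ breakpoints. The map $\varphi\circ\varphi_1^{-1}$ is a link with $r-K+1$ breakpoints, equal to the identity near $-\infty$.

By induction, a link with at most $n(K-1)$ breakpoints is computed by $n$ layers. A breakpoint of a factor produces a breakpoint of the composition. Hence the active path is unique away from the breakpoints of $\varphi$.

*Two interlacing links.* Put $r=n(K-1)$ and let $\varepsilon>0$. Let $\varphi$ interpolate $e^s-1$ linearly at $0,2\varepsilon,\dots,(2r+2)\varepsilon$. Let $\psi$ do so at $\varepsilon,3\varepsilon,\dots,(2r+3)\varepsilon$. Prolong the outer segments, so that both are links with $r$ breakpoints.

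By strict convexity, $\varphi-\psi$ alternates strictly in sign at the points $j\varepsilon$, $1\le j\le2r+2$. So there are $2r+1\ge nK$ points $s_j\in(j\varepsilon,(j+1)\varepsilon)$ at which $\varphi$ and $\psi$ are equal, are locally affine, and have different slopes.

*The new zeros.* Choose disjoint neighbourhoods of the $X$ regular zeros on which the active paths stay unique. On each, $U=(u_1,\dots,u_d)$ is an invertible affine map onto a neighbourhood of $0$. For small $\varepsilon$, each neighbourhood contains the $2r+1$ points
$$U^{-1}\big(s_j,-\varphi(s_j),0,\dots,0\big).$$
At these points $\varphi(u_1)+u_2,\ \psi(u_1)+u_2,\ u_3,\dots,u_d$ vanish. Their gradients are independent because $\varphi'(s_j)\ne\psi'(s_j)$. By Lemma 3.5, the points are regular zeros of the new system. ∎

**Proof of the lower bound in Theorem 3.3.** Run Algorithm 1. The final queue has at least
$$\prod_{t\le J}n_tK\ \ge\ K^J\lambda^{J^2/2}J^{-J} \tag{A.1}$$
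regular zeros.

At a regular zero, each of the $d$ concatenated networks receives the value $0$. The concatenation therefore has a single active path $\pi$ there, and $f_\pi$ is a piece. Different regular zeros give different paths. They also give different pieces: if $f_{\pi'}=f_\pi$, then by (2.2) the path $\pi'$ is active wherever $\pi$ is, which forces $\pi'=\pi$. So (A.1) bounds the number of pieces from below.

To bound the depth, number the entries of the queue in order of arrival. Step $t$ removes entries $2t-1$ and $2t$. These were appended at steps $t-\lceil d/2\rceil$ and $t-\lfloor d/2\rfloor$, where a nonpositive step denotes an initial entry. The depth $D_t$ of the entries appended at step $t$ thus satisfies
$$D_t=D_{t-\lceil d/2\rceil}+D_{t-\lfloor d/2\rfloor}+n_t,\qquad D_t=1\ \text{ for }-d<t\le0 .$$
By (3.1), $D_t\lambda^{-t}$ is a convex combination of two earlier such terms, plus $n_t\lambda^{-t}$. Hence
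$$D_t\lambda^{-t}\le\lambda^d+\sum_{s=1}^{J}n_s\lambda^{-s}\le\lambda^d+1+\frac1{\lambda-1}.$$

The returned network therefore has at most $\lambda^{J+C_0}$ layers, for a positive integer $C_0$ depending only on $d$. Take $J=\lfloor\tau\rfloor-C_0$. If $J\ge1$, then
$$K^J\ge K^{\tau-C_0-1},\qquad \lambda^{J^2/2}\ge L^{\tau/2-C_0-1},\qquad J^{-J}\ge\tau^{-\tau},$$
and (A.1) gives the bound. Otherwise $\tau$ is bounded, and $N_d\ge1$ suffices. ∎

### A.3 Upper Bound

The next proof refines the product argument known for the game in which two numbers are both replaced by their sum (International Mathematical Olympiad 2014). A two-colouring makes the argument sharp for odd $d$. The final count is that of Mahler's partition problem (de Bruijn 1948).

**Proof of Lemma 3.7.** Fix a play. Move $t$ replaces $s_t,M_t$ by $p_t,q_t$. Put $\delta_t=1-s_t/M_t\in[0,1]$ and $\Sigma_t=\delta_1+\dots+\delta_t$. The numbers $M_t$ are nonincreasing.

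*Colouring.* Regard each initial entry, and each entry written during the play, as a separate token. Join two tokens if they are created by the same move. Also join two tokens if they are removed by the same move. This graph is a union of two matchings, so it is bipartite.

Colour its two classes light and heavy. Every move removes one token of each colour and creates one of each colour. After exchanging the colours if necessary, at least $\lceil d/2\rceil$ slots hold light tokens at all times.

Give light tokens the weight $\omega=\lambda^{-\lceil d/2\rceil}$ and heavy tokens the weight $1-\omega=\lambda^{-\lfloor d/2\rfloor}\ge\omega$. The total weight $w$ in the slots is constant, and
$$w\log\lambda\ \le\ \big(\lceil d/2\rceil\,\omega+\lfloor d/2\rfloor(1-\omega)\big)\log\lambda\ =\ H, \tag{A.2}$$
where $H=-\omega\log\omega-(1-\omega)\log(1-\omega)$.

*A potential.* Fix $t$, and define
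$$\Pi=\sum_{\text{slots}}\text{weight}\cdot\log\max\Big\{1,\frac{\text{entry}}{M_t}\Big\}.$$
It is nonnegative, and initially at most $w\log(L/M_t)$. No move increases it, because the removed entries are at least $s_i$, the created entries are at most $s_i$, and each pair has total weight one.

Call a move $i<t$ *good* if $p_i,q_i\ge M_t$. A good move preserves the number of entries that are at least $M_t$. Any other move $i<t$ lowers this number, since $M_i\ge M_t$. So all but at most $d$ of the moves $i<t$ are good.

The weighted arithmetic-geometric mean inequality gives $p+q\ge e^Hp^\omega q^{1-\omega}$. Hence a good move lowers $\Pi$ by at least
$$H+\omega\log(M_i/s_i)\ \ge\ H+\omega\delta_i .$$
Sum over the good moves, divide by $w\le d$, and use (A.2). With $\gamma=\omega/d$ we obtain
$$\log(L/M_t)\ge(t-1-d)\log\lambda+\gamma(\Sigma_{t-1}-d),$$
and therefore
$$M_t\le CL\,\lambda^{-t}e^{-\gamma\Sigma_{t-1}} . \tag{A.3}$$
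Since $M_J\ge1$, this gives $\lambda^J\le CL$.

*Counting.* Put $m_t=M_t-s_t=\delta_tM_t$. By (A.3) and $\delta_t\le1$,
$$\sum_{t\le J}m_t\lambda^t\le CL\sum_t\delta_te^{-\gamma\Sigma_{t-1}}\le CL\,e^{\gamma}\int_0^\infty e^{-\gamma u}\,du\le C'L .$$
The unit cubes based at the possible integer vectors $(m_t)$ are disjoint. They lie in the simplex $\{\mu\ge0:\sum_t\mu_t\lambda^t\le C''L\}$, because $\sum_{t\le J}\lambda^t=O(L)$. This simplex has volume $(C''L)^J/(J!\,\lambda^{J(J+1)/2})$.

A play can be reconstructed backwards from its final entries, the slots used, and $(m_t)$, through $s_t=p_t+q_t$ and $M_t=s_t+m_t$. There are at most $(L+1)^d$ final vectors and $d^{2J}$ choices of slots. ∎

**Proof of the upper bound in Theorem 3.3.** Pad the network with identity layers and repeated neurons, so that it has exactly $L$ layers of $K$ neurons.

A small perturbation of the parameters does not lower the number of pieces. To see this, choose a point inside the region of each piece. Every path active at that point represents that piece. After a small perturbation, only these paths can be active near the point, so some new piece is close to the old one. We may therefore exclude any null set of parameters.

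**Step 1: Genericity.** Let $\mathcal B$ be a family of disjoint intervals of layers, called *blocks*. A *state* is a point
$$\xi=\big(x,(\zeta_I)_{I\in\mathcal B}\big)\in\mathbb R^{d+|\mathcal B|}.$$
We run each block $I$ with input $x$, starting from the value $\zeta_I$. The *selection* of $\xi$ lists the set $S_\ell$ of maximizing neurons in each layer of each block.

Now let $S=(S_\ell)$ be any list of nonempty sets of neurons. Its *excess* is $e(S)=\sum_\ell(|S_\ell|-1)$. Call $\min S_\ell$ the leader of layer $\ell$, and run the blocks with the leaders alone. The *slack* of any other neuron is the value of the leader of its layer minus its own value. Slacks are affine functions of $\xi$.

Let $A_S$ be the affine space where the $e(S)$ selected slacks vanish. The states with selection $S$ form the relatively open convex set $E_S\subset A_S$ where all unselected slacks are positive. At a boundary point of $E_S$ in $A_S$, the selection strictly contains $S$.

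Outside a null set of parameters, the following hold for all $\mathcal B$ and $S$.

- **(G0)** The recursion weights within a layer are distinct.
- **(G1)** $A_S$ is empty or has codimension $e(S)$.
- **(G2)** If $(x,\zeta_I)$ is not constant on $A_S$, then no unselected neuron of block $I$ has constant slack on $A_S$.

Indeed, the parameters $(\alpha,a,b)$ of a non-leader enter only its own slack. They do so through $-\alpha z-\langle a,x\rangle-b$, where $z$ is a positive multiple of $\zeta_I$ plus an affine function of $x$. If the selected slacks have dependent linear parts, a common zero confines their biases to a proper affine subspace. In (G2), the space $A_S$ does not depend on the neuron in question and $(x,z)$ varies on it, so constancy confines $(\alpha,a)$ to a proper affine subspace. Fubini's theorem gives both claims.

**Step 2: Schemes.** A *scheme* $\sigma$ is a family $\mathcal B$ of blocks with $r_\ell\ge0$ *marks* on each of their layers. We require that the first and last layer of every block are marked, and that there are $d+|\mathcal B|$ marks in all.

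Consecutive marks in a block bound a *gap*. Its length is the difference of their layers, possibly zero. A scheme has exactly $d$ gaps, and so $r_\ell\le d+1$.

Let $V(\sigma)$ be the number of states whose selection has $|S_\ell|=r_\ell+1$ for every $\ell$. By (G1), each such selection determines its state, so $V(\sigma)$ is finite. We claim that the number $N$ of pieces satisfies
$$N\le K^d+(2L)^{d+1}\max_{\sigma\text{ with one block}}V(\sigma). \tag{A.4}$$

If $L\le d$, then $N\le K^d$. Otherwise use the single block $\{1,\dots,L\}$. Each piece comes from a path $\pi$ that is active at some state $(x,0)$. Among all states where $\pi$ is active, take one whose selection $S$ has the largest excess.

Suppose $e(S)\le d$. Then $\dim A_S\ge1$, and some neuron is unselected because $L>d$. By (G2), $E_S$ has a boundary point in $A_S$, which contradicts maximality. Hence $e(S)=d+1$ by (G1), and at most $2^{d+1}$ paths are active at this state.

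Put $|S_\ell|-1$ marks on layer $\ell$, and delete the layers before the first mark and after the last. This gives one of at most $L^{d+1}$ schemes $\sigma$, together with a state counted by $V(\sigma)$. They determine the original state, because each layer is strictly increasing in its incoming value. This proves (A.4).

**Step 3: Cutting a gap.** Suppose $\sigma$ has a gap between layers $a<b$ of a block $I$. Replace $I$ by the two blocks $I'=I\cap[1,a]$ and $I''=I\cap[b,L]$, and keep all marks. For each remaining layer $c$, adding one mark at $c$ gives a scheme $\sigma_c$. We claim that
$$V(\sigma)\le2+2(d+2)\sum_cV(\sigma_c). \tag{A.5}$$

For a state of the cut family, feed the output of $I'$ through the layers $a+1,\dots,b-1$ and subtract $\zeta_{I''}$. Call the result $F$. The states of the original family correspond bijectively to the zeros of $F$. A state counted by $V(\sigma)$ is thus a zero of $F$ in some $E_S$, where $S$ is a selection of the cut family with $|S_\ell|=r_\ell+1$.

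By (G1), $A_S$ is a line. On the interval $E_S$ the output of $I'$ is affine, so $F$ is convex there. The zero in question is isolated in $E_S$. Indeed, the deleted layers have unique maximizers at it and hence near it, so every nearby zero in $E_S$ is also counted by the finite number $V(\sigma)$. A convex function on an interval has at most two isolated zeros. Hence $V(\sigma)$ is at most twice the number of such $S$ with $E_S\ne\emptyset$.

Every block of the cut family has a mark. By (G0), the corresponding tie determines the starting value of that block from $x$. So $x$ is not constant on the line $A_S$.

At most one $S$ selects every neuron. For any other $S$, (G2) shows that $E_S$ has an endpoint. By (G1), the selection at this endpoint has exactly one more neuron, in some layer $c$. The endpoint is therefore counted by $V(\sigma_c)$. We recover $S$ from it by deleting one of at most $d+2$ neurons in layer $c$. This proves (A.5).

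**Step 4: Schemes with no positive gap.** Here every block is a single layer, and
$$V(\sigma)\le K^{3d+|\mathcal B|}. \tag{A.6}$$
To see this, note that the layers with $r_\ell\ge2$ satisfy $\sum(r_\ell-1)=d$, so they form a scheme on their own. They have $\sum(r_\ell+1)\le3d$ selected neurons. By (G1), the choice of these neurons determines $x$ and the starting values of these layers. Given $x$, each other layer has a tie for at most $K-1$ starting values, by (G0).

**Step 5: Iteration.** Start from a scheme $\sigma$ with one block, and apply (A.5) repeatedly, always to the leftmost longest gap. The total length of the gaps decreases, so the process stops. A *history* is an initial sequence of choices $c_1,\dots,c_J$, and it leads to a scheme with $J+1$ blocks. If $H_J$ is the number of histories of length $J$, then (A.5) and (A.6) give
$$V(\sigma)\le\sum_{J\ge0}(2d+4)^JK^{3d+J+1}H_J. \tag{A.7}$$

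Keep the $d$ gaps in $d$ slots. There are two kinds of choice.

- If $c_t$ is unmarked, it divides a remaining gap into a left part $p\ge1$ and a right part $q\ge1$. Put the right part in the slot of the gap that was cut. This is a move of the splitting game, and the move determines $c_t$.
- If $c_t$ is already marked, a gap of length zero appears. Put it in the vacated slot. This is a move with $q=0$, for which any other slot can serve as the second one.

Gaps of length zero are never cut, so the second kind occurs at most $d$ times. Hence $H_J$ is at most $L^d$ times the number of plays with $J$ moves.

By Lemma 3.7, $J\le\tau+C$, so any factor $C^J$ is polynomial in $L$. Combining that lemma with (A.4) and (A.7), we get
$$N\le(KL)^CK^\tau\max_J\frac{L^J}{J!\,\lambda^{J^2/2}} .$$
Put $v=\tau-J$. Since $L=\lambda^\tau$ and $\tau^J/J!\le e^\tau$,
$$\frac{L^J}{J!\,\lambda^{J^2/2}}\le e^\tau\Big(\frac{\sqrt L}{\tau}\Big)^\tau\tau^v\lambda^{-v^2/2}\le e^\tau\Big(\frac{\sqrt L}{\tau}\Big)^\tau\exp\frac{(\log\tau)^2}{2\log\lambda}.$$
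Finally $(\log\tau)^2\le\tau$, so the last expression is at most $L^C(\sqrt L/\tau)^\tau$. ∎

### A.4 Shallow Approximation

**Proof of Theorem 3.8.** (i) The convex function $\bar y$ is the maximum of its pieces. Their log-sum-exp at a small enough temperature lies between $\bar y$ and $\bar y+\Delta_L$. By (2.1), so does $y$.

(ii) Let $\bar y_0$ be the surrogate with all biases set to zero. It is the maximum of the linear parts of the $f_\pi$. By (2.1), $y$ is at bounded distance from $\bar y_0$. Likewise, a shallow network is at bounded distance from the maximum of the linear parts of its neurons. Two positively homogeneous functions at bounded distance are equal. Therefore $\nu(y)$ is the number of pieces of $\bar y_0$.

Each piece of $\bar y_0$ occupies an open cone, which meets one of the hyperplanes $x_{d+1}=\pm1$. The restrictions of $\bar y_0$ to these hyperplanes belong to $\mathcal M_d(L,K)$, and distinct linear functions have distinct restrictions. Hence $\nu(y)\le2N_d(L,K)$.

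Conversely, take a surrogate on $\mathbb R^d$ with $N_d(L,K)$ pieces, and replace each bias $b$ by $b\,x_{d+1}$. The resulting network has $\nu(y)\ge N_d(L,K)$. ∎

### A.5 Pseudo-Dimension

We use the following form of Warren's theorem: $M$ polynomials of degree at most $D$ in $W$ real variables take at most $(8eDM)^W$ sign vectors in $\{-,0,+\}^M$ (Warren 1968; Goldberg and Jerrum 1995). As in Bartlett, Harvey, Liaw and Mehrabian (2019), we refine a partition of the parameter space in rounds. We use one round per doubling of the depth instead of one per layer.

**Proof of the upper bound in Theorem 3.9.** Fix $(x_i,h_i)_{i\le m}$. For an interval $I$ of layers, consider the map from its incoming value to its output at input $x_i$. This map is a link. It has at most $KL$ pieces, since the number of breakpoints is subadditive under composition of increasing maps. It is the maximum of one line for each path through $I$. The slope and intercept of each line are polynomials of degree at most $L$ in the parameters.

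At round $j$, divide the layers into consecutive intervals of length $2^j$, the last possibly shorter. We construct a partition of the parameter space such that, on each cell, each of the corresponding links is the maximum over a fixed list of at most $KL$ paths. For $j=0$, one cell suffices.

On a cell of round $j$, a link of round $j+1$ is the maximum over at most $(KL)^2$ concatenated paths. The lines that form its pieces are determined by the signs of the differences of slopes, the differences of intercepts, and the $3\times3$ determinants with rows $(1,\text{slope},\text{intercept})$. We keep one path for each piece.

Over all $i$ and $I$ there are at most $3mL(KL)^6$ such polynomials, of degree at most $2L$. So each cell splits into at most $(131\,m(KL)^8)^W$ cells. After $\lceil\log_2L\rceil$ rounds, one more round compares the listed intercepts with the $h_i$. If the points are shattered, then
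$$2^m\le\big(131\,m(KL)^8\big)^{W(\lceil\log_2L\rceil+1)} .$$
An inequality $m\le A\log(Bm)$ implies $m\le2A\log(2AB)$, and the bound follows. ∎

**Proof of the lower bound in Theorem 3.9.** Fix $n=2^b$ with $b\ge1$. A *formula* in $P$ variables is an expression
$$\theta_P+\chi_{P-1}\big(\theta_{P-1}+\dots+\chi_1(\theta_1)\dots\big),$$
where each $\chi_i$ is a link, written as one layer with at most $n+1$ neurons. It is a surrogate on $\mathbb R^P$.

The layer $z\mapsto z+\theta_i$ is its own reverse, and the reverse of a link is a link. Hence, for formulas $u(\theta)$ and $v(\theta')$ and such a link $\chi$, the network $\chi(u)\oplus v$ is a formula in $(\theta_1,\dots,\theta_P,\theta'_P,\dots,\theta'_1)$.

**Step 1: Many independent signs.** We claim that for $P=2^j$ there are $P$ formulas $u_i$ and $m=bjP/2$ formulas $t_k$ with the following property. Every vector in $\{-,+\}^m$ is the sign vector of $(t_k)$ at some regular zero of $(u_i)$.

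For $j=0$ take $u_1=\theta_1$. For the induction step, let $v_i,t'_k$ be copies of $u_i,t_k$ in new variables. Take the interlacing links $\varphi,\psi$ of Appendix A.2 with $r=n$.

The interior of each piece of $\varphi$ contains a crossing with $\psi$. Choose $n$ crossings in different pieces, and index them as $s_\beta$ with $\beta\in\{-1,1\}^b$. For $h\le b$, shift the line of $\varphi$ that is active at $s_\beta$ vertically by $\eta\beta_h$, and let $\chi_h$ be the maximum of the resulting lines. For small $\eta>0$,
$$\chi_h(s_\beta)=\varphi(s_\beta)+\eta\beta_h .$$

The $2P$ new equations are $\varphi(u_i)\oplus v_i$ and $\psi(u_i)\oplus v_i$. Take any pair of old regular zeros and any $\beta^1,\dots,\beta^P$. As in Lemma 3.6, for small $\varepsilon$ the new equations have a nearby regular zero with $u_i=s_{\beta^i}$ and $v_i=-\varphi(s_{\beta^i})$.

At this zero, $\chi_h(u_i)\oplus v_i$ has the sign of $\beta^i_h$. The formulas $t_k\oplus v_1$ and $u_1\oplus t'_k$ keep the strict signs that $t_k$ and $t'_k$ have at the old zeros, provided $\varepsilon$ is small. This gives $2m+bP=b(j+1)(2P)/2$ formulas whose signs can be chosen freely, which proves the claim.

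**Step 2: Choice of sizes.** Put $R=\max\{K,L\}$. We may assume $R\ge2^{20}$, since otherwise the bound is trivial. Let $n=2^b$ be the largest power of two not exceeding $R^{1/5}$. Let $P=2^j$ be the largest power of two not exceeding $\min\{n,L/4\}$.

Then $b\ge C^{-1}\log W$ and $j\ge C^{-1}\log L$. Also $b^2\le n$, so $m\le n^2/2$ and $m(n+1)+1\le n^3$.

Put $B=(K-1)\lfloor L/(2P)\rfloor\ge KL/(8P)$. We shatter, with thresholds zero, the points
$$(i,\ i^2,\ k,\ k^2,\ 0,\dots,0),\qquad 1\le i\le B,\quad 1\le k\le m .$$
There are $Bm\ge KL\,bj/16$ of them, as required.

Given a labelling, Step 1 provides for each $i$ a vector $\theta(i)$ such that $t_k(\theta(i))$ has the desired sign for every $k$. It remains to compute $t_k(\theta(i))$ by one network. This takes $P$ additions of a function of $i$, and $P-1$ applications of a link that depends on $k$.

**Step 3: Additions.** For large $A$, the sequence $\theta_p(i)+Ai^2$ has positive second differences. So on our points, $\theta_p(i)$ is an affine function of $(i,i^2)$ plus a nonnegative combination of fewer than $B$ functions $\max\{0,i-r\}$. Any $K-1$ of these terms can be added to the running value by one layer with recursion weights $1$. All the additions therefore take at most $P\lfloor L/(2P)\rfloor\le L/2$ layers.

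**Step 4: Links.** Suppose the link $\rho_k$ is to be applied at the points with index $k$. Only finitely many arguments $z$ occur, and $(k-k')^2$ is an affine function of the input for each fixed $k'$.

If $R=K$, use the single layer $\max_{k'}\big(\rho_{k'}(z)-A(k-k')^2\big)$ with large $A$. It has at most $n^3\le K$ neurons. All the links then take fewer than $P\le L/4$ layers.

If $R=L$, first apply an increasing affine map $\rho_0$ that has smaller slope than every piece of every $\rho_k$, and lies below the $\rho_k$ at the arguments that occur. The link $\max\{\rho_0,\rho_{k'}\}\circ\rho_0^{-1}$ is the identity near $-\infty$ and has at most $n+1$ breakpoints. By the factorization in Appendix A.2 with two neurons, it is a composition of at most $n+1$ maps $z\mapsto\max\{z,\alpha z+c\}$.

Implement each of these maps by the layer
$$\max\{z,\ \alpha z+c-A(k-k')^2\}.$$
For large $A$ it acts as the identity at the points with $k\ne k'$. Treating $k'=1,\dots,m$ in turn takes at most $m(n+1)+1\le n^3$ layers. All the links then take at most $Pn^3\le n^4\le L/2$ layers.

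In both cases the network belongs to $\mathcal M_d(L,K)$. ∎
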